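# Greedy Local Unlearning for Gaussian Processes Has the Optimal Exponent in High Dimension Unless P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

Local unlearning asks for the fewest training points whose removal returns the variance of a Gaussian Process (GP) nearly to its prior value at given locations. We determine the exponent of the best polynomial-time approximation when the input dimension is unrestricted. Fix an RBF or Matérn kernel, or any continuous decaying isotropic kernel that is valid in all dimensions. Fix also the noise variance and the unlearning precision. We prove that it is NP-hard to distinguish datasets of $n$ points where $n^{1/2+\varepsilon}$ deletions unlearn a single location from datasets where $n^{1-\varepsilon}$ deletions cannot recover even a prescribed constant fraction of the required variance. Conversely, if $s$ deletions suffice, the greedy algorithm recovers any fixed fraction below one with $O(s^2)$ deletions. Unless P = NP, the exponents in this quadratic bound and in the resulting ratio $O(\sqrt n)$ are therefore optimal among all polynomial-time algorithms.

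## 1 Introduction

When the function modelled by a GP changes in one region, old observations leave the model confident and wrong there. Ziomek and Bogunovic [1] proposed to repair this by *local unlearning*: delete as few observations as possible so that the posterior variance at the affected locations comes back close to the prior. They gave a fast greedy algorithm and used it in Bayesian Optimisation and Model Predictive Control. The purpose of the method is to save data that a restart would discard. The basic question is thus how much data an efficient algorithm can guarantee to save.

We answer this question, up to arbitrarily small errors in the exponent, for inputs of unrestricted dimension and assuming P ≠ NP. If $n^a$ of the $n$ points have to be deleted, then the best polynomial-time guarantee is $n^{\min\{2a,1\}}$ deletions, and the greedy algorithm attains it. Our main contribution is the lower bound. It holds separately for every RBF and Matérn kernel, every constant noise level and every choice of the two tolerances of the algorithm, with only one location to unlearn.

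**Related Work:** The analysis in [1] states a logarithmic guarantee when the variance decrease is submodular. We do not rely on it, because under that assumption the variance gained by deletion is supermodular, whereas the argument needs it to be submodular. Our upper bound instead adapts the standard analysis of forward regression [2, 3]. Ye et al. [4] rule out constant-factor approximations for removing sensors from a Kalman filter. Wendl et al. [5] remove GP data for a different purpose, namely to lower the predictive uncertainty under model mismatch.

Deleting observations is a form of sparse regression, whose hardness is studied in [6, 7]. Lin, Mirrokni and Woodruff [8] show, under a Small-Set Expansion hypothesis, that the sparsity overhead must be nearly linear in the condition number. These reductions are free to choose the design matrix, while ours has to come from a fixed kernel at a fixed noise level.

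The closest work in technique is by Hair and Sahai [9], who prove $n^{1-\varepsilon}$ hardness for the minimum distance of codes over every field, including $\mathbb R$. Three ingredients of our Appendix C also appear there: lossless hashing one axis at a time, the prefix count in Lemma C.1, and decoding through unique matches. Signed tables go back to [10], and recursive composition to [11]. A gap in exact supports is not enough for us, since noise hides small entries. We prove a gap that survives perturbations of $\ell_1$ norm $N^{-\varepsilon}$ in dimension $N$.

## 2 Limits of efficient unlearning

For a dataset $\mathcal D$ of $n$ points and noise variance $\sigma^2>0$, the posterior variance is $\sigma^2_{\mathcal D}(u)=k(u,u)-\boldsymbol k_{\mathcal D}^T(\boldsymbol K_{\mathcal D}+\sigma^2I)^{-1}\boldsymbol k_{\mathcal D}$. We call a kernel *standard* if

- $k(x,x')=\psi(\|x-x'\|^2)$ with $\psi$ continuous, $\psi(0)=1$ and $\psi(t)\to0$ as $t\to\infty$, and
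- $k$ is positive semidefinite on $\mathbb R^d$ for every $d$.

The RBF, Matérn and rational quadratic kernels, with any lengthscale, are standard.

**Definition 2.1** (following [1]). *For a finite unlearning set $\mathcal U$ and precision $\eta>0$, the deficit left by deleting $\mathcal S\subseteq\mathcal D$ is*

$$R(\mathcal S)=\sum_{u\in\mathcal U}\max\{\sigma^2_\emptyset(u)-\eta-\sigma^2_{\mathcal D\setminus\mathcal S}(u),\,0\}.$$

*Let $s^\star=\min\{|\mathcal S|:R(\mathcal S)=0\}$. A set $\mathcal S$ is $\gamma$-approximate if $R(\mathcal S)\le\gamma R(\emptyset)$.*

The greedy algorithm of [1] repeatedly deletes the point that lowers $R$ the most, until the deleted set is $\gamma$-approximate. Given the kernel values, it uses polynomially many arithmetic operations. Our main result, proved in Appendix A, applies to all algorithms.

**Theorem 2.2.** *Fix a standard kernel and constants $\sigma^2>0$, $\eta,\gamma\in(0,1)$ and $\varepsilon\in(0,1/4)$. Given $n$ distinct rational training points and one rational point to unlearn, in dimension at most $2n$, it is NP-hard under deterministic polynomial-time reductions to distinguish the following cases:*

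- **(Yes)** $s^\star\le n^{1/2+\varepsilon}$.
- **(No)** *No set of at most $n^{1-\varepsilon}$ points is $\gamma$-approximate.*

For example, with $\gamma=0.99$ it is already hard to remove one percent of the deficit. The matching upper bound is proved in Appendix B.

**Proposition 2.3.** *For any kernel with $k(x,x)\le1$, any $\sigma^2>0$, $\gamma\in(0,1)$ and finite $\mathcal U$, the greedy algorithm deletes at most $\lceil s^\star(1+s^\star/\sigma^2)\ln\frac1\gamma\rceil$ points.*

**Corollary 2.4.** *Fix a standard kernel, $\sigma^2>0$ and $\eta,\gamma\in(0,1)$, and let the dimension be part of the input. The greedy algorithm returns a $\gamma$-approximate set of size*

1. $O((s^\star)^2)$;
2. $O(n^{1/2}s^\star)$;
3. $O(n^{\min\{2a,1\}})$ *on instances with $s^\star\le n^a$, for each fixed $a\in(0,1)$.*

*Unless P = NP, no polynomial-time algorithm lowers any of the exponents $2$, $1/2$ and $\min\{2a,1\}$ by a positive constant.*

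## 3 Hard instances

The reduction starts from the following noise-tolerant sparsity gap, which we prove in Appendix C. A vector is *$L$-sparse* if it has at most $L$ nonzero entries.

**Theorem 3.1.** *Fix $\beta\in(0,1/2)$. Given rational equations for an affine subspace $\mathcal A\subseteq\mathbb R^N$, with $N$ larger than any prescribed constant, it is NP-hard to distinguish the following cases:*

- **(Yes)** *$\mathcal A$ contains an integer vector $z$ with $\|z\|_1\le N^\beta$.*
- **(No)** *$\|z-z'\|_1\ge N^{-\beta}$ for every $z\in\mathcal A$ and every $N^{1-\beta}$-sparse $z'\in\mathbb R^N$.*

We now turn $\mathcal A$ into a dataset. Take a rational $0<\beta\le\varepsilon/5$ and put

$$B=\lceil N^\beta\rceil,\qquad q=\lceil1/\beta\rceil+3,\qquad\rho=NB^7.$$

Let $\bar z$ be the point of $\mathcal A$ of least Euclidean norm. If $\mathcal A$ is empty or $\|\bar z\|>B$, the instance is not a Yes instance. We then replace $\mathcal A$ by the single point $(1/N,\dots,1/N)$, which is a No instance. So we may assume $\|\bar z\|\le B$.

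Let $P$ be the orthogonal projector onto $\mathcal A-\bar z$, with rows $P_i$. Define vectors in $\mathbb R^{N+1}$ by

$$e=(1,0,\dots,0),\qquad v_i=(\bar z_i/B,\;P_i)\quad(i\in[N]).$$

They are rational, computable in polynomial time, and satisfy $\|v_i\|\le\sqrt2$. The training points and the point to unlearn are

$$x_{ijl}=\big(jv_i/B,\;r\,o_{ijl}\big)\quad(i\in[N],\ 0\le j\le q,\ l\in[\rho]),\qquad u=(te,\;r\,o_u).\tag{1}$$

Here the $o$'s are distinct standard basis vectors, and $r,t$ are rational constants chosen in Appendix A. There are $n=(q+1)N\rho$ training points, in dimension $N+n+2\le2n$. We call the first component of a point its *public part*, and the points with a given $i$ the *$i$th ray*.

The private coordinates $o$ keep all points apart, so that even a rough Matérn kernel acts on the public parts as a smooth kernel with extra noise. The $i$th ray then measures a derivative in direction $v_i$. In the Yes case, deleting a few rays hides the derivative towards $u$. In the No case, that derivative can be recovered from the surviving rays with coefficients small enough for the noise to average out.

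## 4 Conclusions

For standard kernels with constant noise and unrestricted dimension, efficient local unlearning costs a quadratic number of deletions in the worst case, unless P = NP. Deleting in batches or solving a convex relaxation cannot improve the exponent of the greedy rule. The main limitation is that the dimension of our instances grows with $n$, so the lower bound says nothing about fixed dimension. It would be interesting to know how slowly the dimension can grow before the quadratic barrier disappears.

## A Proofs of Theorem 2.2 and Corollary 2.4

*Proof of Theorem 2.2.* We use the dataset (1), with $N$ large.

**Constants.** By Schoenberg's theorem [13], $\psi(x)=\int e^{-ax}\,\pi(da)$ for a probability measure $\pi$ on $(0,\infty)$. Hence $\psi$ is smooth on $(0,\infty)$ and $\psi'<0$. Let $\psi(x_0)=\eta$. Choose a small rational $t>0$, then a rational $r>0$ with $x_0-t^2/2\le2r^2\le x_0-t^2/4$.

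Write $\chi(x)=\psi(2r^2+x)$ and $\kappa=\chi(0)$. In units of $|\psi'(x_0)|t^2$, and up to errors that vanish as $t\to0$, we have $\kappa-\eta\in[1/4,1/2]$ and $\chi(2t^2)-\eta\le-3/2$. We can therefore fix $t$ and $r$, independently of the instance, so that

$$\kappa+\chi(2t^2)\le2\eta,\qquad 0<3\chi''(0)t^4<(1-\gamma)(\kappa-\eta).\tag{2}$$

**A smooth process.** Two distinct points of (1) with public parts $y,y'$ have covariance $\chi(\|y-y'\|^2)$. On these points the GP thus has the law of $G(y)+\zeta_x$. Here $G$ is a centred GP with kernel $\chi(\|y-y'\|^2)$, and the $\zeta_x$ are independent $\mathcal N(0,1-\kappa)$ variables. Each observation is a value of $G$ plus independent noise of variance at most $1+\sigma^2$. Since $\zeta_u$ is independent of everything else, $\sigma^2_{\mathcal D}(u)\ge1-\kappa$, and so

$$R(\emptyset)\le\kappa-\eta.\tag{3}$$

The measure $e^{-2r^2a}\pi(da)$ has finite moments of all orders, so $G$ is infinitely differentiable in mean square. By stationarity and isotropy, $\|\partial_v^jG(y)\|_{L^2}=C_j\|v\|^j$, where $C_j$ depends on neither $y$ nor the dimension. In particular $C_2^2=12\chi''(0)$.

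**Yes case.** Let $z\in\mathcal A$ be integral with $\|z\|_1\le N^\beta$, and put $w=(1,(z-\bar z)/B)$. Since $z-\bar z\perp\bar z$, we have $\|w\|^2\le2$. Also $\langle w,v_i\rangle=z_i/B$.

Delete all rays with $z_i\ne0$. As $n\ge N^2$, this removes at most

$$(q+1)\rho N^\beta=O(N^{1+8\beta})\le n^{1/2+\varepsilon}$$

points. All remaining public parts lie in $w^\perp$.

Let $y'$ be the reflection of $y=te$ in $w^\perp$, so that $\|y-y'\|^2=4t^2/\|w\|^2\ge2t^2$. Put $G_\pm=(G(y)\pm G(y'))/2$. By symmetry, $G_-$ is uncorrelated with $G_+$ and with all values of $G$ on $w^\perp$, and hence independent of them. The value at $u$ is $G_++G_-+\zeta_u$. By (2), its posterior variance is at least

$$\operatorname{Var}\zeta_u+\operatorname{Var}G_-\ \ge\ 1-\kappa+\frac{\kappa-\chi(2t^2)}2\ \ge\ 1-\eta.$$

**No case.** Let $|\mathcal S|\le n^{1-\varepsilon}$, and let $T$ be the set of rays that lose more than $\rho/2$ points. Then $|T|\le2(q+1)Nn^{-\varepsilon}\le N^{1-\beta}$. So $\bar z$ is at $\ell_1$ distance at least $N^{-\beta}$ from the subspace $\operatorname{range}(P)+\mathbb R^T$.

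By $\ell_1$–$\ell_\infty$ duality, there is a vector $c$ that vanishes on $T$ and satisfies $Pc=0$, $\langle c,\bar z\rangle=B$ and $\|c\|_\infty\le B^2$. Consequently

$$e=\sum_{i\notin T}c_iv_i,\qquad \partial_eG(0)=\sum_{i\notin T}c_i\,\partial_{v_i}G(0).$$

Choose constants $\alpha_0,\dots,\alpha_q$ such that $\sum_j\alpha_jF(j)=F'(0)$ for all polynomials $F$ of degree at most $q$. Taylor's theorem in $L^2$ gives

$$\Big\|B\sum_j\alpha_jG(jv_i/B)-\partial_{v_i}G(0)\Big\|_{L^2}=O(B^{-q}).$$

For $i\notin T$, let $\widehat G_{ij}$ be the average of the surviving observations with indices $i,j$. There are at least $\rho/2$ of them. Estimate $\partial_eG(0)$ by $B\sum_{i\notin T}c_i\sum_j\alpha_j\widehat G_{ij}$. The error has two parts:

- The Taylor remainders have total $L^2$ norm $O(NB^{2-q})=O(1/B)$.
- The independent noises have total variance $O(NB^6/\rho)=O(1/B)$.

Any $\widehat G_{i0}$ with $i\notin T$ estimates $G(0)$ with error variance $O(1/\rho)$. Finally,

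$$\|G(te)-G(0)-t\,\partial_eG(0)\|_{L^2}^2\le C_2^2t^4/4=3\chi''(0)t^4.$$

The posterior variance is at most the mean squared error of any estimator. Therefore $\sigma^2_{\mathcal D\setminus\mathcal S}(u)\le1-\kappa+3\chi''(0)t^4+o(1)$, uniformly in $\mathcal S$. By (2) and (3),

$$R(\mathcal S)\ge\kappa-\eta-3\chi''(0)t^4-o(1)>\gamma(\kappa-\eta)\ge\gamma R(\emptyset).\qquad\square$$

*Proof of Corollary 2.4.* The upper bounds follow from Proposition 2.3 and $|\mathcal S|\le n$.

Apply Theorem 2.2 with a sufficiently small $\varepsilon$. An algorithm that improves item 1, item 2, or item 3 with $a>1/2$ returns fewer than $n^{1-\varepsilon}$ points on large Yes instances. It cannot do so on No instances, so it distinguishes the two cases.

For item 3 with $a\le1/2$, start from a hard instance with $n_0$ points. Choose a rational $b$ with $1/2+\varepsilon\le ab\le1/2+2\varepsilon$. Add points with public part $0$ and fresh private coordinates until $n=\lceil n_0^b\rceil$. Both cases of the proof above remain valid. In the Yes case $s^\star\le n_0^{1/2+\varepsilon}\le n^a$. In the No case more than $n_0^{1-\varepsilon}=n^{2a-O(\varepsilon)}$ deletions are needed.

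In item 3, an algorithm might behave arbitrarily when the promise $s^\star\le n^a$ fails, so we also check its output. From a returned set $\mathcal S$, compute $T$ as above. Accept if $|T|\le N^{1-\beta}$ and the $\ell_1$ distance from $\bar z$ to $\operatorname{range}(P)+\mathbb R^T$ is below $N^{-\beta}$. This is a linear program. No instances are never accepted, and the No-case argument shows that every $\gamma$-approximate set of at most $n_0^{1-\varepsilon}$ points is accepted (with $n_0=n$ if there is no padding). $\square$

## B Proof of Proposition 2.3

*Proof.* Let $A$ be the currently retained set. Let $\mathcal S^\star$ be optimal and $T=A\cap\mathcal S^\star$. Put $\Delta=(\boldsymbol K_A+\sigma^2I)^{-1}$. Fix $u\in\mathcal U$, with current deficit $R_u$, and put $b=\Delta\boldsymbol k_A$.

By the Schur complement formula, deleting $T$ raises the variance at $u$ by $b_T^T(\Delta_{TT})^{-1}b_T$. This is at least $R_u$, because $A\setminus T\subseteq\mathcal D\setminus\mathcal S^\star$. Deleting one point $x$ raises it by $g_x=b_x^2/\Delta_{xx}$, which is the reverse update of [1].

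We have $(\Delta_{TT})^{-1}\preceq\boldsymbol K_T+\sigma^2I\preceq(s^\star+\sigma^2)I$ and $\Delta_{xx}\le\sigma^{-2}$. Hence

$$\sum_{x\in T}\min\{g_x,R_u\}\ge\min\{\sigma^2\|b_T\|^2,R_u\}\ge\frac{R_u}{1+s^\star/\sigma^2}.$$

Sum over $u$ and average over $x\in T$. Each greedy step then removes at least a fraction $1/(s^\star(1+s^\star/\sigma^2))$ of the deficit, which gives the bound. $\square$

## C Proof of Theorem 3.1

Notation in this appendix is local, and logarithms are binary. We use two published results.

**PCP theorem [11, 12].** There is a constant $\tau_0>0$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas (Yes) from those in which every assignment violates at least a $\tau_0$ fraction of the clauses (No). By padding, we assume that there are $m$ variables and at most $m$ clauses, with $m$ large.

**Linear lossless condensers** ([14], in the linear form of [15, Theorem 12 and Lemma 8]). A family of maps $(H_s)_{s\in[D]}$ is *$(L,\delta)$-lossless* if $\mathbb E_s|H_s(T)|\ge(1-\delta)|T|$ whenever $|T|\le L$. For each fixed $\alpha>0$ and all $w$, $L\ge2$ and $\delta\le1/4$, there is an explicit such family of linear maps $\mathbb F_2^w\to\mathbb F_2^\ell$ with

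$$\log D=O_\alpha\Big(\log\frac{w+\log L}\delta\Big),\qquad\ell\le(1+\alpha)\log L+O_\alpha\Big(\log\frac{w+\log L}\delta\Big).\tag{4}$$

### C.1 Two lemmas on sparse functions

For a real function $\mu$ on a finite set and a map $A$, let $A\mu(y)=\sum_{x:Ax=y}\mu(x)$. A *gauge* is a nondecreasing subadditive function $\phi$ with $\phi(0)=0$. We write $[\mu]=\sum_x\phi(|\mu(x)|)$. This quantity obeys the triangle inequality, and $[A\mu]\le[\mu]$. The ordering argument in the next proof is that of [16].

**Lemma C.1.** *Let $(H_s)$ be $(L,\delta)$-lossless, and let $G_s(y,x_1,\dots,x_c)=(y,H_sx_1,\dots,H_sx_c)$. For every gauge and every $L$-sparse $\mu$, we have $\mathbb E_s[G_s\mu]\ge(1-2c\delta)[\mu]$.*

*Proof.* Take at most $L$ distinct inputs with nonnegative weights, in order of decreasing weight. Call an input *late* if it has the same hash as an earlier one. Among the first $i$ inputs, at most $\delta i$ are late in expectation. Summation by parts shows that the expected late weight is at most $\delta$ times the total weight.

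Arrange a set $T$ of at most $L$ tuples in a prefix tree, reading $y$ first. At each of the $c$ hashed levels, apply the observation to the children of every vertex, weighted by their numbers of leaves. In expectation, at most $c\delta|T|$ leaves have a late vertex on their path. The other leaves have distinct images, so $(G_s)$ is $(L,c\delta)$-lossless.

Now apply the observation to $(G_s)$ and the support of $\mu$, with weights $\phi(|\mu(x)|)$. By the triangle inequality, $[G_s\mu]$ is at least $[\mu]$ minus twice the late weight. $\square$

Until Section C.4 we use the gauge $\phi(x)=x^p$ for a fixed $p\in(0,1)$. For a real function $\lambda$ and a map $a$, let $\lambda^a$ be the image of $\lambda$ under $y\mapsto(y,a(y))$. Then

$$[\lambda^a-\lambda^{a'}]=2[\lambda\mathbf 1_{a\ne a'}].\tag{5}$$

**Lemma C.2.** *Let $\mu$ be a function of pairs $(y,x)$, and let $\pi(y,x)=y$. If $[\pi\mu-\lambda]\le e$ and $[\mu]\le[\lambda]+e$, then $[\mu-\lambda^a]=O_p(e)$ for some map $a$.*

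*Proof.* Let $a(y)$ maximise $|\mu(y,\cdot)|$, and put $\theta_y=\sum_{x\ne a(y)}|\mu(y,x)|^p$. If $h>0$ and $0\le h_i\le h$, concavity gives

$$\Big(h+\sum h_i\Big)^p\le h^p+ph^{p-1}\sum h_i\le h^p+p\sum h_i^p.$$

Hence $(1-p)\sum_y\theta_y\le[\mu]-[\pi\mu]\le2e$. Finally, $[\mu-\lambda^a]\le2\sum_y\theta_y+e$. $\square$

### C.2 Narrowing a system

A *system* of width $w$ has three kinds of parts:

- A *node* $v$ has a label $x_v\in\mathbb F_2^{w_v}$, where $w_v\le w$.
- An *edge* requires $Ax_u=A'x_v$, for linear maps $A,A'$ into a space of dimension at most $w$.
- A *test* requires $Ax_v\ne f$, for a linear map $A$ into $\mathbb F_2^3$ and a value $f$.

Its *size* is the number of parts. It is *satisfiable* if some labels meet all requirements.

Given real functions $\mu_v$ on the label spaces, the *error* of an edge is $[A\mu_u-A'\mu_v]$, and that of a test is $[\mu_v\mathbf 1_{A=f}]$. The system is *$(L,\tau)$-sound* if, whenever all $\mu_v$ are $L$-sparse, some error is at least $\tau\max_v[\mu_v]$.

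The formula is a system $\Gamma_0$ with one node of width $m$, no edges, and one test per clause. We will reduce its width while keeping it sound.

**Sketches.** A *view* of a node is a linear function of its label $x$. One view *determines* another if the second is a function of the first. We pad $x$ with zeros when needed and divide it into blocks $x_1,\dots,x_t$. Using linear hashes $(H_s)_{s\in[D]}$ with $\ell\ge3$ output bits and $D\ge2$, we define views $Y_\omega$ called sketches.

For each $\omega$ and block $j$ we also define views $Z_0,X_1,Z_1,\dots,X_d,Z_d$. Here $X_i$ is further indexed by seeds $s_1,\dots,s_{i-1}$, and $Z_i$ by $s_1,\dots,s_i$. They have the following properties:

- **(P1)** $Z_0=(Y_\omega,x_j)$, and $X_i$ determines $Z_{i-1}$.
- **(P2)** $Z_i$ arises from $X_i$ by applying $H_{s_i}$ to at most $c$ components.
- **(P3)** $Z_d$ is determined by a sketch.

We use two constructions.

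*Split scheme.* The blocks are the two halves of $x$, and $Y_\omega=(H_{\omega_1}x_1,H_{\omega_2}x_2)$. For $j=1$ take $X_1=(x_1,H_{\omega_2}x_2)$ and $Z_1=Y_{(s_1,\omega_2)}$. The case $j=2$ is symmetric. Here $t=2$ and $d=c=1$.

*Tensor scheme.* Regard $x$ as an element of $(\mathbb F_2^h)^{\otimes d}$, with $h=\lceil w^{1/d}\rceil$. The blocks are its $t=h^d\le2^dw$ entries, and $Y_\omega=(H_{\omega_1}\otimes\dots\otimes H_{\omega_d})x$. Let $E_a$ read coordinate $a$ of $\mathbb F_2^h$. For $j=(j_1,\dots,j_d)$, the view $Z_i$ is the pair

$$(H_{s_1}\otimes\dots\otimes H_{s_i}\otimes H_{\omega_{i+1}}\otimes\dots\otimes H_{\omega_d})x,\qquad(H_{s_1}\otimes\dots\otimes H_{s_i}\otimes E_{j_{i+1}}\otimes\dots\otimes E_{j_d})x.$$

The view $X_i$ is the same pair with the identity in place of $H_{s_i}$. Properties (P1)–(P3) hold with $c=2\ell^{d-1}$.

**The narrowed system.** Let $\Gamma$ have width $w$. Choose a scheme with $(H_s)$ being $(L,\delta/c)$-lossless. Choose also a linear $(2L,1/4)$-lossless family $(H'_s)_{s\in[D']}$ from $w$ bits to $\ell$ bits. The *outputs* of a node are the following views:

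- (a) its sketches;
- (b) $H'_sA$, for every $s$ and every map $A$ that an edge applies to this node;
- (c) the maps of its tests.

Write an output as $W=\sum_{i=1}^bW_i(x_{j_i})$, where $j_1,\dots,j_b$ list the blocks it depends on and $1\le b\le t$. Let $S_0=0,S_1,\dots,S_b=W$ be the partial sums. The *collection* of $W$ consists of $W$ and all views $(V,S_i)$, where $V$ ranges over the sketches and all the views $X_\bullet,Z_\bullet$. The views $(V,S_0)$ are identified with $V$ and are shared by all outputs of the node.

The system $\Gamma'$ has one node for each of these views. Its label space is the image of the view, with a chosen basis. The constraints are:

1. Within each collection, whenever one view determines another, an edge imposes that relation.
2. For each old edge and each $s$, an edge equates the outputs $H'_sA$ and $H'_sA'$.
3. For each old test $Ax\ne f$ and each $\omega$, a test on $(Y_\omega,A)$ forbids the value $f$ in the second component.

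Evaluating the views shows that $\Gamma'$ is satisfiable if $\Gamma$ is. The size grows by a factor $(tD^dD')^{O(1)}$, with an absolute exponent. The new width is at most $\lceil w/2\rceil+4\ell$ for the split scheme and $3h\ell^d$ for the tensor scheme. When $\Gamma=\Gamma_0$ we use the tensor scheme and **only outputs of type (c)**, so $H'$ is not needed.

**Lemma C.3.** *There is a constant $a_p>0$ such that $\Gamma'$ is $(L,\delta)$-sound in each of these cases:*

1. *$\Gamma=\Gamma_0$ comes from a No formula, and $\delta\le a_p\tau_0/d$.*
2. *$\Gamma$ is $(L,\tau)$-sound with $\tau\le1$, all outputs are used, and $\delta\le a_p\tau/(t^2d)$.*

*Proof.* Suppose that $L$-sparse functions $\mu_V$ on $\Gamma'$ have $M=\max_V[\mu_V]>0$ and all errors at most $e=\delta M$. Implied constants in this proof depend only on $p$. Fix an old node and one of its outputs $W$.

*No view is much larger than the largest sketch.* If $V$ determines $V'$ within a collection, then $[\mu_{V'}]\le[\mu_V]+e$. Let $S$ be a partial sum. By (P2) and Lemma C.1, some seed $s_i$ satisfies

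$$[\mu_{(X_i,S)}]\le[\mu_{(Z_i,S)}]+3e.$$

Put $M_i=\max_\omega[\mu_{(Y_\omega,S_i)}]$. Alternating the two inequalities by means of (P1), and ending with (P3), gives

$$[\mu_{(V,S_i)}]\le M_i+5de\quad\text{for all }V.\tag{6}$$

The view $(Y_\omega,x_{j_i},S_{i-1})$ determines $(Y_\omega,S_i)$, so $M_i\le M_{i-1}+6de$. Thus

$$[\mu_V]\le M_0+O(bde)\quad\text{for every view $V$ in the collection of }W.\tag{7}$$

*Decoding.* Let $Y$ be a sketch attaining $M_0$, and put $\lambda=\mu_Y$. By (6) and Lemma C.2, there are maps $\xi_j$ with $[\mu_{(Y,x_j)}-\lambda^{\xi_j}]=O(de)$. Together they assign to each $y$ an old label $\xi(y)=(\xi_1(y),\dots,\xi_t(y))$. Only shared views were used, so $Y$, $\lambda$ and $\xi$ do not depend on $W$.

Let $e_i=[\mu_{(Y,S_i)}-\lambda^{S_i\circ\xi}]$, so that $e_0=0$. By (7) and Lemma C.2, the function $\mu_{(Y,x_{j_i},S_{i-1})}$ is within $O(bde)$ of some $\lambda^{(a,a')}$. Its edges to $(Y,x_{j_i})$, $(Y,S_{i-1})$ and $(Y,S_i)$ give

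$$[\lambda^a-\lambda^{\xi_{j_i}}]=O(bde),\qquad[\lambda^{a'}-\lambda^{S_{i-1}\circ\xi}]\le e_{i-1}+O(bde),$$

$$[\mu_{(Y,S_i)}-\lambda^{a'+W_i\circ a}]=O(bde).$$

The maps $a'+W_i\circ a$ and $S_i\circ\xi$ agree wherever both $a=\xi_{j_i}$ and $a'=S_{i-1}\circ\xi$. So (5) yields $e_i\le e_{i-1}+O(bde)$, and therefore

$$[\mu_{(Y,W)}-\lambda^{W\circ\xi}]=O(b^2de).\tag{8}$$

If $W=A$ belongs to an old test, the corresponding new test and (8) imply

$$[\lambda\mathbf 1_{A\circ\xi=f}]=O(b^2de).\tag{9}$$

*Case 1.* Every output has $b\le3$, and every assignment $\xi(y)$ violates at least a $\tau_0$ fraction of the clauses. Averaging (9) over the clauses gives $\tau_0[\lambda]=O(de)$. By (7), $M\le[\lambda]+O(de)$. Hence $\tau_0=O(d\delta)$, which is false if $a_p$ is small.

*Case 2.* Put $E=t^2de$. At each old node $v$ define $\nu_v=\xi\lambda$, which is $L$-sparse. By (8), $[W\nu_v-\mu_W]=O(E)$ for every output $W$. Taking $W=Y$ shows that $[\nu_v]\ge M_0-O(E)$. With (7), this gives $\max_v[\nu_v]\ge M-O(E)$.

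By (9), every old test has error $O(E)$ under $\nu$. For an old edge, the new edges give $[H'_s(A\nu_u-A'\nu_v)]=O(E)$ for all $s$. The function in parentheses is $2L$-sparse, so by Lemma C.1 the old edge also has error $O(E)$.

Soundness of $\Gamma$ now gives $\tau M=O(E)$, that is, $\tau=O(t^2d\delta)$. This is again false if $a_p$ is small. $\square$

### C.3 A linear system with a polynomial gap

**Lemma C.4.** *There is an absolute integer $c_1\ge2$ with the following property. Fix an integer $C\ge c_1$, and put $K=m^{c_1}$ and $L=m^C$. In polynomial time one can construct an integer matrix $Q$ and a standard basis vector $\mathbf b$ such that:*

- *$Q$ has at most $L^{30}$ columns, each of $\ell_1$ norm at most $K$.*
- *For a Yes formula, $Qz=\mathbf b$ has a $0/1$ solution with at most $K$ ones.*
- *For a No formula, $|a|\le K\|Qz-a\mathbf b\|_1$ for all real $a$ and all $L$-sparse $z$.*

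*Proof.* Put $p=1-1/C$, $\Lambda=\log m$ and $\ell=\lceil3\log L\rceil$. We narrow $\Gamma_0$ in three stages, each time taking $\delta$ within a constant factor of the bound in Lemma C.3.

1. Apply the tensor scheme with $d=\lceil\Lambda^{0.4}\rceil$. The width becomes $2^{O(\Lambda^{0.6})}$, and $\delta=\Omega(1/d)$.
2. Apply the tensor scheme with $d=\lceil\Lambda^{0.3}\rceil$. The width becomes $2^{O(\Lambda^{0.3}\log\Lambda)}$, and $\delta=2^{-O(\Lambda^{0.6})}$.
3. Apply the split scheme $O(\Lambda^{0.3}\log\Lambda)$ times, until the width is at most $9\ell$. Each step loses a constant factor in $\delta$, so $\delta$ remains $2^{-O(\Lambda^{0.6})}$.

Every hash used has input length and inverse error $2^{O(\Lambda^{0.6})}$. By (4) with $\alpha=1$, it has $2^{O(\Lambda^{0.6})}$ seeds and at most $\ell$ output bits, which we pad to $\ell$.

Stage 1 multiplies the size by $m^{O(1)}$. For large $m$ this exponent is absolute, because $C$ enters only through lower-order terms. Stages 2 and 3 multiply the size by $2^{O(\Lambda^{0.9}\log\Lambda)}\le m$. The final system thus has size at most $m^{c_0}$, with $c_0$ absolute. It is satisfiable for Yes formulas and $(L,1/m)$-sound for No formulas.

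Let $z$ list all the values $\mu_v(x)$. The equations $Qz=\mathbf b$ are:

- $A\mu_u-A'\mu_v=0$ for each edge, entry by entry;
- $\mu_v\mathbf 1_{A=f}=0$ for each test, entry by entry;
- $\sum_x\mu_{v_0}(x)=1$ at one node $v_0$.

Choose $c_1$ so that $K\ge\max\{2m^{c_0},16m^4\}$. There are at most $m^{c_0}2^{9\ell}\le L^{30}$ columns, each of $\ell_1$ norm at most $2m^{c_0}$. Indicators of satisfying labels give the Yes claim.

For the No claim we may scale to $a=1$ and assume that $\theta=\|Qz-\mathbf b\|_1\le1/2$. Then $[\mu_{v_0}]\ge1/2$, so some edge or test has error at least $1/(2m)$. Its residual has at most $2L$ nonzero entries. By Hölder's inequality, that error is at most $(2L)^{1-p}\theta^p\le2m\sqrt\theta$. Hence $\theta\ge1/(16m^4)\ge1/K$. $\square$

### C.4 Amplifying the gap

*Proof of Theorem 3.1.* Fix integers $C\ge10c_1/\beta$ and $r\ge64/\beta$. Take $Q$ from Lemma C.4, with column set $J$.

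Apply (4) with $\alpha=1/r$ to obtain an $(L^r,1/4)$-lossless family $(H_s)_{s\in[D]}$ on $\lceil\log^2m\rceil$ bits. It has $D=m^{o(1)}$ and $2^\ell\le L^{r+1}m^{o(1)}$. Put $I=[D]\times\mathbb F_2^\ell$. Since $\log|I\times J|=O(\log m)$, we can regard $I\times J$ as a subset of the domain of the hashes.

The variables are $z^1,\dots,z^r\in\mathbb R^{I\times J}$. Let $y^0\in\mathbb R^I$ be a fixed standard basis vector. For $i\ge1$, define $y^i\in\mathbb R^I$ by $y^i(s,\cdot)=H_sz^i$, which is linear in $z^i$. The subspace $\mathcal A$ is given by

$$Q\,z^i(\iota,\cdot)=y^{i-1}(\iota)\,\mathbf b\qquad(\iota\in I,\ 1\le i\le r).\tag{10}$$

Each column of this system has $\ell_1$ norm at most $K+D\le2K$. There are at most $L^{r+32}$ variables, and we add variables fixed to zero until $N=L^{r+32}$. The choices of $C$ and $r$ give

$$K^{5r}\le N^{\beta/2},\qquad L^r\ge N^{1-\beta/2}.\tag{11}$$

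**Yes case.** Let $z^*$ be the solution from Lemma C.4, and set $z^i(\iota,\cdot)=y^{i-1}(\iota)z^*$ recursively. This is an integer solution of (10), with $\ell_1$ norm at most $r(KD)^r\le N^\beta$.

**No case.** Write $[\cdot]_\theta$ for the gauge $\phi(x)=\min\{x,\theta\}$. We claim that for every $x\in\mathbb R^J$, real $a$ and $\theta>0$,

$$\min\{|a|,\theta\}\le K\|Qx-a\mathbf b\|_1+K^2[x]_{\theta/L}.\tag{12}$$

If at least $L$ entries of $x$ exceed $\theta/L$ in absolute value, then $[x]_{\theta/L}\ge\theta$, and (12) holds. Otherwise those entries form an $L$-sparse vector $x'$ with $\|x-x'\|_1\le[x]_{\theta/L}$. Applying Lemma C.4 to $x'$ then proves (12).

Now let $z=(z^1,\dots,z^r)$ be any $N^{1-\beta}$-sparse vector, and let $e$ be the $\ell_1$ norm of its residual in (10). By (11), $z$ has at most $L^rK^{-3r}$ nonzero entries. Summing (12) over $\iota$ gives

$$[y^{i-1}]_{L^{1-i}}\le Ke+K^2[z^i]_{L^{-i}}.$$

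Lemma C.1 gives $[z^i]_{L^{-i}}\le2[y^i]_{L^{-i}}$. We chain these inequalities, starting from $[y^0]_1=1$ and ending with the sparsity bound $[z^r]_{L^{-r}}\le K^{-3r}$. The result is

$$1\le(2K^2)^r\,(e+K^{-3r}).$$

For large $m$ this forces $e\ge K^{-3r}$. By the column bound, the $\ell_1$ distance from $z$ to any solution of (10) is at least

$$e/(2K)\ge K^{-5r}\ge N^{-\beta}.$$

The added zero coordinates can only increase this distance. $\square$
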